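\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm P,\beta}}
\allowdisplaybreaks

\title{A Priori Estimates Beyond the Monte Carlo Rate\\
for Networks with Shortcut Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Luo and Ma proved that a path-norm regularized network with shortcut
connections and $N$ nonlinearities learns a Barron function from $n$ exact
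values with risk of order $1/N+1/\sqrt n$. General optimistic bounds improve the
second term to nearly $1/n$. We show that both $1/N$ and $1/n$ can be multiplied
by a squared length scale of the data. For data of intrinsic dimension $k$ in
$[0,1]^d$, the risk is at most
$N^{-1-2/k}+n^{-1-2/k}\min\{d,n^{2/(k+2)}\}$, up to logarithms in the second
term. That term is minimax optimal up to logarithms for every $d>k$. For fixed
$d$ we also obtain the sharp power of the logarithm. The estimator needs no
knowledge of the distribution or of the norm of the target. In deep networks
these rates use a larger base in the weighted path norm. With the original base
we obtain, at every fixed depth, a polynomial gain over $1/n$ with logarithmic
dependence on $d$.
\end{abstract}

\section{Introduction}

Explaining why neural networks generalize in high dimension requires error
bounds that are free of the curse of dimensionality. An \emph{a priori} estimate
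is such a bound expressed through the target function, without reference to the
trained parameters. Estimates of this type were proved for two-layer networks by
E, Ma and Wu \cite{EMWu} and for ResNet by E, Ma and Wang \cite{EMWang}. Li, Luo
and Ma \cite[Theorem 3]{LLM} extended them to a family of directed acyclic
graphs (DAGs) with shortcut connections, which includes DenseNet. Given $n$ exact
values of a target with Barron norm $B$, their regularized network with $N$
nonlinearities satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:old}
R_\cD\lesssim \frac{B^2}{N}
+\frac{(B+1)\sqrt{\log 2d}+\sqrt{\log(1/\delta)}}{\sqrt n}.
\end{equation}

Each term of \eqref{eq:old} has known refinements. The optimistic bound of
Srebro, Sridharan and Tewari \cite{SST}, combined with the Rademacher bound of
\cite{LLM} and a smaller penalty, gives an estimation error of order
$B^2\log(2d)\log^3n/n$. Complexity bounds for unweighted path norms
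\cite{BK,Gonon,NN} can be used in the same way and give the same power of $n$.
Siegel \cite{Siegel} reduces the approximation error to $C_dB^2N^{-1-3/d}$, a
gain that fades as $d$ grows. Minimax rates with noisy labels are slower than
$1/n$; see \cite{PN}, and \cite{MY} for spectral Barron classes. With exact
labels, minimum-norm interpolation is optimal in an abstract sense \cite{CLW}.
The closest explicit rate that we know is due to Voigtlaender \cite{Voigt}. For
the Fourier-analytic Barron class of smoothness $s$ on the full cube, he obtains
squared $L^2$ recovery error $n^{-1-2s/d}$, up to logarithms and constants
depending on $d$.

In this paper we improve both terms for the architectures and targets of
\cite{LLM}. For an arbitrary input distribution we prove, up to logarithms in
the second term,
\[
R_\cD\lesssim B^2\Big(\frac{r^2}{N}+\frac{\Delta h^2}{n}\Big).
\]
Here $r\le1/2$ is the radius needed to cover the data by $\lfloor N/6\rfloor$
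balls, $h\le1$ is the scale that $n$ samples resolve, and $\Delta\le d$ is an
effective dimension with $\Delta h^2\lesssim\log 2d$. Thus the bound is never
worse than $B^2(1/N+\log(2d)/n)$, apart from logarithms. For data of intrinsic
dimension $k$ it is polynomially better in both variables, however large $d$ is.
For example, on a Lipschitz surface it is $N^{-2}+n^{-2}\min\{d,\sqrt n\}$.
Matching lower bounds show that the estimation term is the minimax rate. On the
full cube its exponent agrees with that of \cite{Voigt} at $s=1$. What is new in
that case is the sharp logarithm and the fact that the regularized network
attains it.

The key step is to subtract from the error its local average over half of the
sample. This shrinks each neuron to size $h$ and commutes with convex
combinations, so the Monte Carlo rate applies to the shrunken neurons. The
analogous device for numerical integration is stratification, or the use of
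nearest-neighbor control variates \cite{LPSZ}.

Section~\ref{sec:pre} collects definitions and known tools.
Section~\ref{sec:res} introduces resolutions and local differences.
Section~\ref{sec:main} states the theorems, Section~\ref{sec:proof} proves them
and treats DenseNet, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\Omega=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. Distances, closed balls and
Lipschitz constants on $\Omega$ refer to the $\ell_\infty$ norm. We write
$\|g\|_\mu$ for the $L^2(\mu)$ norm and identify a sample with its empirical
measure. The symbol $\lesssim$ hides an absolute constant, and subscripts
indicate any further dependence. The sample size $n\ge6$ is even,
$\delta\in(0,1)$, and
\[
\Lambda=\log(8n/\delta).
\]

\subsection{Feedforward Neural Networks}

As in \cite{LLM}, a network is a DAG with $d$ input nodes and one output node.
Each edge either multiplies by a weight or applies $\sigma$, and every node
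other than an input adds what it receives. The output is $f(x;\theta)$. Biases
are modeled by a constant input coordinate. Let $N$ be the number of nonlinear
edges, and let $L\ge1$ be the largest number of them on a path from an input to
the output.

\begin{assump}[Shortcut connections \cite{LLM}]\label{as}
The network is either a two-layer network $a^\top\sigma(Wx)$ or has the form
\[
z^{0}=Vx,\qquad z^{l}=S^{l}z^{l-1}+U^{l}\sigma(W^{l}z^{l-1}),\qquad
f=u^\top z^{L}.
\]
Here $z^0$ has at least $d+1$ coordinates, and each $S^l$ is a fixed row
permutation of $\binom{I}{0}$. We also take $N\ge6$.
\end{assump}

\subsection{Barron Space, Path Norm, and Rademacher Complexity}

The Barron norm $\|f\|_\cB$ is the infimum of $\E|a|\|w\|_1$ over all
representations $f(x)=\E[a\sigma(w\cdot x)]$ on $\Omega$. The space $\cB$
consists of the functions for which it is finite.

\begin{defi}[Weighted path norm]
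For a path $P$, let $|P|$ be the absolute value of the product of its weights
and $\mathrm{nl}(P)$ its number of nonlinear edges. For a base $\beta\ge1$, set
\[
\pn\theta=\sum_P\beta^{\max\{\mathrm{nl}(P)-1,0\}}|P|,
\]
where $P$ runs over the paths from an input to the output.
\end{defi}

The norm $\|\theta\|_{\mathrm P}=\sum_P3^{\mathrm{nl}(P)}|P|$ of
\cite{EMWang,LLM} lies between $\|\theta\|_{\mathrm P,3}$ and
$3\|\theta\|_{\mathrm P,3}$. When $L=1$ the base plays no role.

Put $\Psi_0=\{\pm x_1,\dots,\pm x_d\}$. Recursively, let $\cF_l$ be the closed
convex hull of $\Psi_l$ in $C(\Omega)$, and let
$\Psi_{l+1}=\{\pm\sigma(g):g\in\cF_l\}$. These classes increase with $l$,
because $x_i=\sigma(x_i)$ on $\Omega$. Their elements are $1$-Lipschitz and
bounded by $1$. Normalizing a representation shows that
$f\in\|f\|_\cB\cF_1$ for $f\in\cB$.

\begin{lem}\label{lem:net}
Let $f=f(\cdot;\theta)$ and $Q=\pn\theta$. Then $f\in Q\cF_L$, and there is
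$f_1\in Q\cF_1$ with $\|f-f_1\|_\infty\le Q/\beta$.
\end{lem}

\begin{proof}
Let $g_v$ be the function at node $v$. Let $p_v$ be the sum of $|P|$ over paths
from the inputs to $v$, and $l_v$ the maximum of $\mathrm{nl}(P)$ over these
paths. Induction in topological order gives $g_v\in p_v\cF_{l_v}$. This proves
the first claim and gives $|g_v|\le p_v$.

Expanding backwards along linear edges, write
$g_v=\ell_v+\sum_uc_{vu}\sigma(g_u)$ with $\ell_v$ linear. This sorts the paths
to $v$ by their last nonlinear edge. Hence $|g_v-\ell_v|$ is at most the sum of
$|P|$ over paths to $v$ with $\mathrm{nl}(P)\ge1$. At the output node $o$, set
$f_1=\ell_o+\sum_uc_{ou}\sigma(\ell_u)$. It uses only paths with
$\mathrm{nl}(P)\le1$, so $f_1\in Q\cF_1$. Finally,
\[
|f-f_1|\le\sum_u|c_{ou}||g_u-\ell_u|
\le\sum_{\mathrm{nl}(P)\ge2}|P|\le Q/\beta.\qedhere
\]
\end{proof}

For a symmetric class $\cU$ on a set $X$, its worst-case Rademacher complexity is
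\[
\Rad_v(\cU)=\sup_{x_1,\dots,x_v\in X}\ \frac1v\,
\E\sup_{u\in\cU}\sum_{i=1}^v\tau_iu(x_i),
\]
where the $\tau_i$ are independent uniform signs. Passing to the closed convex
hull does not change it. Let $H(\cU,\gamma,Y)$ be the logarithm of the covering
number of $\cU$ at radius $\gamma$ in the supremum norm on $Y$. We use the
following known results.

\begin{itemize}
\item[(F1)] Dudley's bound (see \cite{SST}). If $|u|\le b$ for all $u\in\cU$ and
$0\le\alpha\le b$, then
\[
\Rad_v(\cU)\lesssim\alpha+v^{-1/2}\sup_{|Y|\le v}
\int_\alpha^b\sqrt{H(\cU,\gamma,Y)}\,d\gamma.
\]
\item[(F2)] If $|u|\le1$ for all $u\in\cU$ and $\Rad_v(\cU)\le A/\sqrt v$ for
all $v$, then for finite $Y$ and $0<\gamma\le1$,
\[
H(\cU,\gamma,Y)\lesssim(1+A^2/\gamma^2)\log^2(2|Y|/\gamma).
\]
This is the covering bound of \cite{ABCH}, since shattering $v$ points with
margin $\gamma$ forces $\Rad_v(\cU)\ge\gamma$.
\item[(F3)] \cite[Theorem 1]{SST}. Let $|u|\le b$ for all $u\in\cU$, and let
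$S'$ be an i.i.d.\ sample of size $v\ge3$ from $\cD$. With probability at least
$1-\delta$, every $u\in\cU$ satisfies
\[
\|u\|_\cD^2\lesssim\|u\|_{S'}^2+\Rad_v(\cU)^2\log^3v+b^2\log(1/\delta)/v.
\]
\item[(F4)] \cite{Haussler}. A class of indicators of VC dimension at most $d$
has $L^2(\mu)$ covering numbers at most $e(d+1)(2e/\gamma^2)^d$, for every
probability measure $\mu$ and $0<\gamma\le1$.
\item[(F5)] \cite{LM}. Let $v_j\in\R^s$ and $c_j\ge0$ satisfy
$\sum_je^{-c_j^2/16}\le s/16$. Then some $\chi\in[-1,1]^s$ has at least $s/2$
coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_j|\le c_j\|v_j\|_2$ for
all $j$. This form, with exact signs and countably many $v_j$, follows from the
published one by compactness.
\end{itemize}

\section{Resolution of the Data and Local Differences}\label{sec:res}

\subsection{Definitions}

Let $\cD$ be a probability measure on $\Omega$ with support $X$. Let $r_K$ be
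the smallest radius for which $K$ balls centered in $\Omega$ cover $X$. Always
$r_K\le\min\{1/2,K^{-1/d}\}$.

\begin{defi}[Resolution and effective dimension]
A number $h\in[1/n,1]$ is a \emph{resolution} if $X$ has a measurable partition
into cells of diameter at most $h$ and mass at least $\min\{1,24\Lambda/n\}$.
The corresponding \emph{effective dimension} is
\[
\Delta=\min\Big\{d,\ \min_{K\ge1}\big[K+(r_K/h)^2\log 2d\big]\Big\}.
\]
\end{defi}

The value $h=1$ is a resolution for every $\cD$. Taking $K=1$ shows that
$\Delta h^2\le1+\log2d$.

Fix a resolution and its partition. Split an i.i.d.\ sample $S$ of size $n$ into
halves $S_1,S_2$. Let $Ag(x)$ be the mean of $g$ over the points of $S_1$ in the
cell of $x$. If there are none, use the value of $g$ at a fixed point of that
cell. The \emph{local difference} of $g$ is $Tg=g-Ag$.

\subsection{Properties and Examples}

The operator $T$ is linear, depends only on $S_1$, and satisfies
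\begin{equation}\label{eq:T}
\sup_X|Tg|\le\min\big\{2\sup_X|g|,\ h\Lip(g)\big\}.
\end{equation}

\begin{prop}\label{prop:T}
With probability at least $1-\delta/2$, every $g\in C(\Omega)$ satisfies
\[
\|g\|_\cD\le\|Tg\|_\cD+2\|g\|_S,\qquad \|Tg\|_{S_2}\le4\|g\|_S.
\]
\end{prop}

\begin{proof}
We claim that both halves give every cell between $1/2$ and $3/2$ times its true
mass. This is certain if there is one cell. Otherwise, Chernoff's bound gives
failure probability at most $2e^{-\Lambda}$ for each half and each of the at
most $n$ cells, and $4ne^{-\Lambda}=\delta/2$.

Jensen's inequality gives $\|Ag\|_{S_1}\le\|g\|_{S_1}$. On the above event it
follows that $\|Ag\|_\cD^2\le2\|g\|_{S_1}^2$ and
$\|Ag\|_{S_2}^2\le3\|g\|_{S_1}^2$. Now use $\|g\|_{S_i}^2\le2\|g\|_S^2$ and the
triangle inequality.
\end{proof}

For $k,\kappa\ge1$, call $\cD$ \emph{$(k,\kappa)$-regular} if every ball of
radius $t\le1$ centered in $X$ has mass at least $(t/\kappa)^k$. This is our
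meaning of intrinsic dimension $k$. The uniform measure on $\Omega$ is
$(d,1)$-regular. The image of the uniform measure on $[0,1]^k$ under any
$\kappa$-Lipschitz map into $\Omega$ is $(k,\kappa)$-regular.

For a regular $\cD$, take a maximal subset of $X$ with pairwise distances
greater than $2t$, where $t\le1$. It has at most $(\kappa/t)^k$ points and is a
$2t$-net. Its Voronoi cells have diameter at most $4t$ and mass at least
$(t/\kappa)^k$. Therefore
\begin{equation}\label{eq:reg}
r_K\le2\kappa K^{-1/k},\quad\text{and}\quad
h=\min\{1,4\kappa(24\Lambda/n)^{1/k}\}\ \text{ is a resolution}.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Setup}

As in \cite{LLM}, we observe $y_i=f^*(x_i)$ at i.i.d.\ points $x_i\sim\cD$. The
empirical and population risks are
\[
R_S(\theta)=\tfrac12\|f(\cdot;\theta)-f^*\|_S^2,\qquad
R_\cD(\theta)=\tfrac12\|f(\cdot;\theta)-f^*\|_\cD^2.
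\]
Unlike \cite{LLM}, we do not truncate the output during training. If $f^*$ takes
values in $[0,1]$, truncating afterwards can only lower the risk.

Let $\hat r$ be the smallest radius for which $\lfloor N/6\rfloor$ balls
centered in $\Omega$ cover the sample. The regularized model is
\begin{equation}\label{eq:J}
J(\theta)=R_S(\theta)+\lambda^2\pn\theta^2,\qquad
\lambda^2=\hat r^2/N+n^{-3}.
\end{equation}
Finally, define exponents
\[
\eta_l=\frac{2}{\sum_{j=0}^l(k/2)^j},\qquad\text{so that}\qquad
\eta_0=2,\quad\eta_{l+1}=\frac{2\eta_l}{k+\eta_l}.
\]

\subsection{Main Theorems}

\begin{thm}[Approximation error]\label{thm:app}
Let Assumption~\ref{as} hold. Let $\mu$ be a probability measure on $\Omega$
whose support is covered by $\lfloor N/6\rfloor$ balls of radius $r$ centered in
$\Omega$. For each $f^*\in\cB$ there is $\tilde\theta$ with
$\pn{\tilde\theta}\le\|f^*\|_\cB$ for all $\beta$, and
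\[
\tfrac12\|f(\cdot;\tilde\theta)-f^*\|_\mu^2\le\frac{6r^2\|f^*\|_\cB^2}{N}.
\]
\end{thm}

The choice $r=1/2$ is always possible and gives the error bound of
\cite[Theorem 1]{LLM}.

\begin{thm}[A posteriori estimate]\label{thm:post}
Fix any DAG architecture, any $\cD$ and a resolution $h$. Define $\varepsilon$
by one of the following.
\begin{itemize}
\item[(a)] If $L=1$ or $\beta\ge n^2$, let $\varepsilon^2=d^3h^2\Lambda/n$.
\item[(b)] If $L=1$ or $\beta\ge n^2$, let
$\varepsilon^2=\Delta h^2\Lambda^6/n$.
\item[(c)] If $\beta\ge1$ is arbitrary, $\cD$ is $(k,\kappa)$-regular and
$0<\eta<\eta_L$, let $\varepsilon^2=C\log(2d)\,h^\eta\Lambda^3/n$ for a suitable
$C=C(k,\kappa,L,\eta)\ge1$.
\end{itemize}
Then, with probability at least $1-\delta$ over the inputs, for all $\theta$ and
all $f^*\in\cB$,
\[
R_\cD(\theta)\lesssim R_S(\theta)
+\big(\pn\theta+\|f^*\|_\cB\big)^2\varepsilon^2.
\]
In case (c) this also holds for $f^*\in B\cF_L$, with $B$ in place of
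$\|f^*\|_\cB$.
\end{thm}

\begin{thm}[A priori estimate]\label{thm:prior}
Let Assumption~\ref{as} hold, and take $\varepsilon$ from any applicable case of
Theorem~\ref{thm:post}. With probability at least $1-\delta$ over the inputs,
for every $f^*\in\cB$ and every $\hat\theta$ with $J(\hat\theta)\le9\inf J$,
\begin{equation}\label{eq:main}
R_\cD(\hat\theta)\lesssim\|f^*\|_\cB^2
\Big(\frac{r_{\lfloor N/6\rfloor}^2}{N}+\varepsilon^2\Big).
\end{equation}
In particular, let $\cD$ be $(k,\kappa)$-regular. If $L=1$ or $\beta\ge n^2$,
then
\begin{equation}\label{eq:main1}
R_\cD(\hat\theta)\lesssim\kappa^2\|f^*\|_\cB^2\bigg(\frac1{N^{1+2/k}}
+\frac{\min\{d^3\Lambda^{1+2/k},\ d\Lambda^8,\
n^{2/(k+2)}\log(2d)\Lambda^8\}}{n^{1+2/k}}\bigg).
\end{equation}
For every base $\beta\ge1$ and every $0<\eta<\eta_L$,
\begin{equation}\label{eq:main2}
R_\cD(\hat\theta)\lesssim_{k,\kappa,L,\eta}\|f^*\|_\cB^2
\Big(\frac1{N^{1+2/k}}+\frac{\log(2d)\Lambda^5}{n^{1+\eta/k}}\Big).
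\end{equation}
\end{thm}

\begin{rmk}
A minimizer of \eqref{eq:J} with the original norm $\|\theta\|_{\mathrm P}$
satisfies $J(\hat\theta)\le9\inf J$ for $\beta=3$. Thus \eqref{eq:main2} applies
to that norm. The square on the penalty serves only to make $\lambda$
independent of $f^*$. The same proof covers the linear penalty of \cite{LLM}
with coefficient $\lambda^2\|f^*\|_\cB$.
\end{rmk}

In the next theorem an estimator is any rule, possibly randomized, that maps the
data to a function $\hat f$. It may know $\cD$. Its risk is
$\frac12\|\hat f-f^*\|_\cD^2$.

\begin{thm}[Lower bounds]\label{thm:low}
Let $1\le k<d$ be integers. For each statement below there is a $(k,1)$-regular
$\cD$ for which it holds for every estimator.
\begin{itemize}
\item[(i)] Let $e^{-n}\le\delta\le1/4$. For some $f^*$ with $\|f^*\|_\cB\le1$,
the risk is at least $c_k(\log(1/\delta)/n)^{1+2/k}$ with probability at least
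$\delta$. Moreover, with probability tending to one as $n\to\infty$, the
supremum of the risk over such $f^*$ is at least $c_k(\log n/n)^{1+2/k}$.
\item[(ii)] For some $f^*$ with $\|f^*\|_\cB\le1$, with probability at least
$1/4$ the risk is at least
\[
c_k\,n^{-1-2/k}\min\{d,n^{2/(k+2)}\}/\log^5n.
\]
\item[(iii)] Let $L\ge1$ and $d\ge8n$. For some $f^*\in\cF_L$, with probability
at least $1/4$ the risk is at least $n^{-1-\eta_L/k}(\log n)^{-C(k,L)}$.
\end{itemize}
\end{thm}

By (ii), the estimation term of \eqref{eq:main1} is minimax optimal in $n$ and
$d$ jointly, up to logarithms. By (i), for fixed $d$ it is optimal up to a
constant, as a bound valid for all targets at once. The same is true for a
single target when $e^{-n}\le\delta\le1/n$. By (iii), the threshold $\eta_L$ in
Theorem~\ref{thm:post}(c) cannot be raised.

\section{Proof of Theorems and Applications}\label{sec:proof}

\subsection{Approximation Error}

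We round a convex combination of neurons while keeping its values at the centers
of the balls. Rounding under linear constraints with controlled variance is an
idea taken from Bansal \cite{Bansal}. Only a simple version is needed.

\begin{proof}[Proof of Theorem~\ref{thm:app}]
By scaling, it suffices to treat $f^*\in\cF_1$ and produce a network of norm at
most $1$. Put $M=\lfloor N/6\rfloor+1$, so that $N/6\le M\le N/3$. The convex
combinations of $3M$ elements of $\Psi_1$ form a compact subset of $C(\Omega)$.
We may therefore assume that $f^*=\sum_ip_i\phi_i$ is a finite convex
combination of elements of $\Psi_1$. By repeating elements, arrange that
$p_i\le1/M$. Let $\pi(x)$ be a nearest center and put
$\psi_i=\phi_i-\phi_i\circ\pi$. Then $\|\psi_i\|_\mu\le r$.

Call $i$ free if $0<p_i<1/M$. Suppose there are $s\ge2M$ free indices. Consider
the vectors $v$ supported on them such that $\sum_iv_i=0$ and $\sum_iv_i\phi_i$
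vanishes at every center. They form a space of dimension at least $s-M\ge s/2$.
The map $v\mapsto\sum_iv_i\psi_i$ on $\R^s$ has squared Hilbert--Schmidt norm at
most $sr^2$. So this space contains a unit vector $v$ with
\[
\Big\|\sum_iv_i\phi_i\Big\|_\mu^2=\Big\|\sum_iv_i\psi_i\Big\|_\mu^2\le2r^2.
\]
The line $p+\R v$ meets the box $\{0\le p_i\le1/M\}$ in a segment. Move $p$ to
one of its endpoints at random, so that the move has mean zero. The number of
free indices drops. Repeat until fewer than $2M$ remain, and call the result $q$.

The vector $q$ is a probability vector with at most $3M$ nonzero entries. Writing
$p$ again for the initial vector, orthogonality of martingale increments gives
\[
\E\Big\|\sum_i(q_i-p_i)\phi_i\Big\|_\mu^2
\le2r^2\,\E\|q-p\|_2^2\le2r^2\,\E\|q\|_2^2\le\frac{2r^2}M\le\frac{12r^2}N.
\]
Some outcome is thus a two-layer network with at most $N$ neurons and the
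required error.

It remains to place this network in a deep architecture, following \cite{LLM}.
Let $V$ copy $x$ into $d$ coordinates, which the shortcuts carry forward, and
let it set the other coordinates to zero. Distribute the neurons among the
blocks. Each block reads only the coordinates carrying $x$, and adds its partial
sum to one of the other coordinates. Let $u$ sum those other coordinates. Every
path of nonzero weight has exactly one nonlinear edge, so
$\pn{\tilde\theta}\le1$.
\end{proof}

\subsection{Complexity of Local Differences}

Throughout this subsection $S_1$ is fixed and all classes are restricted to $X$.
Lemmas~\ref{lem:b}, \ref{lem:c} and \ref{lem:a} give cases (b), (c) and (a) of
Theorem~\ref{thm:post}, respectively.

\begin{lem}\label{lem:b}
$\Rad_{n/2}(T\cF_1)^2\lesssim\Delta h^2\log^3n/n$.
\end{lem}

\begin{proof}
It suffices to treat $T\Psi_1$, which is bounded by $h$. At $n/2$ given points,
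$T\sigma(w\cdot x)$ depends only on the values of $w\cdot x$ on a set
$Y\subset X$ of at most $2n$ points. A $\gamma$-cover of $\cF_0$ on $Y$
therefore gives a $2\gamma$-cover of $T\Psi_1$ at the given points, with twice
as many elements.

Let $\gamma\ge n^{-2}/2$. The volume bound for the $\ell_1$ ball gives
$H(\cF_0,\gamma,Y)\lesssim d\log n$. Alternatively, let $\pi$ map each point to
the nearest of $K$ centers that realize $r_K$, and write
\[
w\cdot x=w\cdot\pi(x)+w\cdot(x-\pi(x)).
\]
The first term is determined by $K$ numbers in $[-1,1]$. The second can be
ignored if $r_K\le\gamma/2$. Otherwise we use Maurey's sampling argument.
Replace $w$ by the average of $s$ independent vectors from $\{0,\pm e_i\}$ with
mean $w$. By Hoeffding's inequality, for some $s\lesssim(r_K/\gamma)^2\log n$
there is an outcome that changes the second term by at most $\gamma/2$ on $Y$.
There are at most $(2d+1)^s$ outcomes. Hence
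\[
H(\cF_0,\gamma,Y)\lesssim K\log n+(r_K/\gamma)^2\log(2d)\log n.
\]
Apply (F1) with $b=h$ and $\alpha=h/n$. The two entropy bounds show that
$\sqrt n\Rad_{n/2}(T\Psi_1)$ is at most a constant times each of
\[
h\sqrt{d\log n},\qquad h\sqrt{K\log n}+r_K\sqrt{\log2d}\,\log^{3/2}n.
\]
Minimizing over $K$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:c}
If $\cD$ is $(k,\kappa)$-regular and $0<\eta<\eta_L$, then for all $v$,
\[
\Rad_v(T\cF_L)^2\lesssim_{k,\kappa,L,\eta}\log(2d)\,h^\eta/v.
\]
\end{lem}

\begin{proof}
Constants $C$ may depend on $k,\kappa,l,\eta$. We show by induction on $l$ that
\begin{equation}\label{eq:ent}
H(\Psi_l,\gamma,X)\le C\log(2d)\,\gamma^{\eta-2}
\qquad(0<\gamma\le1,\ 0<\eta<\eta_l).
\end{equation}
First note a consequence of \eqref{eq:ent}. If a linear operator $T'$ satisfies
\eqref{eq:T} with $t\le1$ in place of $h$, then (F1) with $\alpha=0$ and $b=t$
gives
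\begin{equation}\label{eq:radt}
\Rad_v(T'\cF_l)^2=\Rad_v(T'\Psi_l)^2\le C\log(2d)\,t^\eta/v.
\end{equation}
For $l=L$ and $T'=T$ this is the lemma.

For $l=0$, \eqref{eq:ent} holds because $|\Psi_0|=2d$. Assume it for $l$. Let
$\pi$ map to a nearest point of a $t$-net in $X$ with at most $Ct^{-k}$ points,
and put $T'g=g-g\circ\pi$. Let $Y\subset X$ be a $\gamma$-net with at most
$C\gamma^{-k}$ points. By \eqref{eq:radt} and (F2),
\[
H(T'\cF_l,\gamma,Y)\le C\big(1+\log(2d)\,t^\eta\gamma^{-2}\big)\log^2(2/\gamma).
\]
The functions $g\circ\pi$ have entropy at most $Ct^{-k}\log(2/\gamma)$. Together
these covers determine $g\in\cF_l$ up to $O(\gamma)$ on $Y$, and hence on $X$,
since $g$ is $1$-Lipschitz. Choosing $t=\gamma^{2/(k+\eta)}$ and rescaling
$\gamma$ gives
\[
H(\cF_l,\gamma,X)\le C\log(2d)\,\gamma^{\frac{2\eta}{k+\eta}-2}\log^2(2/\gamma).
\]
Since $\sigma$ is $1$-Lipschitz, $\Psi_{l+1}$ obeys a bound of the same form. As
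$\eta$ increases to $\eta_l$, the number $2\eta/(k+\eta)$ increases to
$\eta_{l+1}$. The logarithm is absorbed by an arbitrarily small loss in the
exponent. This proves \eqref{eq:ent} for $l+1$.
\end{proof}

To obtain the sharp logarithm we must avoid (F3). We first approximate in the
Lipschitz seminorm. With an unspecified constant depending on $d$, the next
estimate is due to Siegel \cite{Siegel}, whose proof builds on the discrepancy
method of Matou\v sek \cite{Mat}. We run that method with explicit dependence
on $d$.

\begin{lem}\label{lem:sparse}
Let $g$ be a finite convex combination of elements of $\Psi_1$. For each $m\ge1$
there is a convex combination $g_m$ of at most $m$ elements with
\[
\Lip(g-g_m)\lesssim\sqrt d\,m^{-1/2-1/(2d)}.
\]
\end{lem}

\begin{proof}
For $m<128$ this follows from $\Lip(g-g_m)\le2$. Otherwise it suffices to reduce
any combination of $M\ge128$ terms to at most $7M/8$ terms, with Lipschitz error
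$O(\sqrt d\,M^{-1/2-1/(2d)})$. We then repeat while $M>m$ and sum a geometric
series.

Write $g=\sum_ip_i\varsigma_i\sigma(w_i\cdot x)$ with signs $\varsigma_i$. Let
$p=(p_1,\dots,p_s)$ consist of the $s=\lceil M/2\rceil$ smallest weights. Each
is at most $2/M$. Consider the set $Z\subset[-1,1]^s$ of vectors
\[
z=\big(\varsigma_i(w_i\cdot u)\mathbf 1\{w_i\cdot x>0\}\big)_{i\le s},
\qquad x\in\Omega,\ u\in\{\pm1\}^d.
\]
Replacing $p_i$ by $p_i(1+\chi_i)$ for $i\le s$ changes $g$ by a piecewise
linear function. Its gradient has $\ell_1$ norm at most
$\max_{z\in Z}|\sum_i\chi_ip_iz_i|$, which therefore bounds its Lipschitz
constant.

Use the norm $s^{-1/2}\|\cdot\|_2$ on $\R^s$. Halfspaces through the origin have
VC dimension $d$. Applying (F4) for each $u$, we see that $Z$ has covering
numbers at most $\max\{1,(C_0/\gamma)^{2d}\}$ with $C_0$ absolute. For $j\ge0$
put $\gamma_j=2^{-j}C_0(s/64)^{-1/(2d)}$, and take a minimal $\gamma_j$-cover
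$Z_j$. Then $|Z_j|\le4^{dj}s/64$. For $j\ge1$, every $z\in Z_j$ has a parent
$z'\in Z_{j-1}$ within distance $3\gamma_j$.

Apply (F5) with threshold $0$ to $p$ and to the vectors $(p_iz_i)_i$,
$z\in Z_0$, and with threshold $8\sqrt{dj}$ to the vectors $(p_i(z_i-z_i'))_i$,
$z\in Z_j$, $j\ge1$. This is allowed because
\[
1+\frac s{64}\sum_{j\ge0}(4e^{-4})^{dj}\le\frac s{16}.
\]
Following chains of parents gives
\[
\max_{z\in Z}\Big|\sum_i\chi_ip_iz_i\Big|
\le\sum_{j\ge1}8\sqrt{dj}\cdot\frac2M\cdot3\sqrt s\,\gamma_j
\lesssim\sqrt d\,M^{-1/2-1/(2d)}.
\]
After changing the sign of $\chi$ if needed, at least $s/4\ge M/8$ of its
entries equal $-1$. The corresponding new weights vanish. All new weights are
nonnegative, and their sum is unchanged because $\chi\cdot p=0$.
\end{proof}

The next proof compares level sets scale by scale, as Haviv and Regev \cite{HR}
do for subsampled Fourier matrices. The factor $m^{-1/(2d)}$ makes the sum over
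scales converge.

\begin{lem}\label{lem:a}
With probability at least $1-\delta/2$ over $S_2$, every $u\in T\cF_1$ satisfies
\[
\|u\|_\cD^2\lesssim\|u\|_{S_2}^2+d^3h^2\Lambda/n.
\]
\end{lem}

\begin{proof}
Let $j_*$ be the least integer with $4^{j_*}\ge n$. For $0\le j\le j_*$ put
\[
\gamma_j=C_1h\sqrt d\,2^{-j(1+1/d)}.
\]
Taking $n^{-2}$-nets in $\ell_1$ for the inner and outer weights shows that the
convex combinations of $m$ elements of $\Psi_1$ have a uniform $2n^{-2}$-cover
of log-cardinality $O(md\log n)$. Also $\gamma_j\ge C_1/(4n^2)$. Now use
Lemma~\ref{lem:sparse} with $m=4^j$ and both bounds in \eqref{eq:T}. For
suitable absolute constants $C_1,C_2\ge1$, the class $T\cF_1$ has a uniform
$\gamma_j$-cover $\mathcal C_j$ on $X$ with
$\log|\mathcal C_j|\le C_24^jd\log n$.

For a fixed set $E$, Chernoff's bound gives $\cD(E)\le2S_2(E)+16t/n$ with
probability at least $1-e^{-t}$. Apply this to the sets $\{|g|>2\gamma_j\}$,
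$g\in\mathcal C_j$, with
\[
t_j=4^j\big(C_2d\log n+\log(4/\delta)\big).
\]
The total failure probability is at most $\sum_j(\delta/4)^{4^j}\le\delta/2$.
Outside that event, for all $u\in T\cF_1$ and $j\le j_*$,
\[
\cD(|u|>3\gamma_j)\le2S_2(|u|>\gamma_j)+16t_j/n.
\]
Since $|u|\le\gamma_0$ and $2\le\gamma_j/\gamma_{j+1}\le4$, we have pointwise
\[
u^2\le9\gamma_{j_*}^2+144\sum_j\gamma_j^2\mathbf 1\{|u|>3\gamma_j\},\qquad
\sum_j\gamma_j^2\mathbf 1\{|u|>\gamma_j\}\le\tfrac43u^2.
\]
Integrating and using $4^{j_*}\ge n$ yields
\[
\|u\|_\cD^2\lesssim\|u\|_{S_2}^2+\frac{d\Lambda}n\sum_j4^j\gamma_j^2.
\]
The last sum is at most $C_1^2h^2d\sum_{j\ge0}4^{-j/d}\lesssim h^2d^2$.
\end{proof}

\subsection{A Posteriori and A Priori Estimates}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $\cF=\cF_1$ in cases (a) and (b), and $\cF=\cF_L$ in case (c). Conditionally
on $S_1$, with probability at least $1-\delta/2$,
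\[
\|Tg\|_\cD^2\lesssim\|Tg\|_{S_2}^2+\varepsilon^2\qquad(g\in\cF).
\]
In case (a) this is Lemma~\ref{lem:a}. In the other cases it follows from (F3)
with $b=h$, together with Lemma~\ref{lem:b} or Lemma~\ref{lem:c}. By
Proposition~\ref{prop:T}, with probability at least $1-\delta$,
\begin{equation}\label{eq:samp}
\|g\|_\cD^2\lesssim\|g\|_S^2+\varepsilon^2\qquad(g\in\cF).
\end{equation}

Put $f=f(\cdot;\theta)$ and $Q=\pn\theta$, and let $f^*\in B\cF$. In case (c),
or if $L=1$, Lemma~\ref{lem:net} gives $f-f^*\in(Q+B)\cF$. The theorem then
follows from \eqref{eq:samp} by scaling. If $\beta\ge n^2$, apply
\eqref{eq:samp} to $f_1-f^*\in(Q+B)\cF_1$ instead. Replacing $f_1$ by $f$
changes each norm by at most $Q/n^2\le Q\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Let $B=\|f^*\|_\cB$. Theorem~\ref{thm:app}, applied to the empirical measure,
gives
\[
\inf J\le6B^2\hat r^2/N+\lambda^2B^2\le7\lambda^2B^2.
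\]
Hence $R_S(\hat\theta)\le63\lambda^2B^2$ and $\pn{\hat\theta}\le8B$. By
Theorem~\ref{thm:post}, $R_\cD(\hat\theta)\lesssim B^2(\lambda^2+\varepsilon^2)$.
Almost surely $S\subset X$, so $\hat r\le r_{\lfloor N/6\rfloor}$. Also
$n^{-3}\le\varepsilon^2$ because $h\ge1/n$. This proves \eqref{eq:main}.

For regular $\cD$, \eqref{eq:reg} gives
$r_{\lfloor N/6\rfloor}\lesssim\kappa N^{-1/k}$ and
$h\lesssim\kappa(\Lambda/n)^{1/k}$. Taking $K=\lceil n^{2/(k+2)}\rceil$ in the
definition of $\Delta$ gives
\[
\Delta h^2\le\min\{dh^2,\ Kh^2+r_K^2\log2d\}
\lesssim\kappa^2\Lambda^2n^{-2/k}\min\{d,\ n^{2/(k+2)}\log2d\}.
\]
The better of cases (a) and (b) now yields \eqref{eq:main1}, and case (c) yields
\eqref{eq:main2}.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:low}(i)]
Let $\cD$ be the law of $(1,y,0,\dots,0)$ with $y$ uniform on $[0,1]^k$. Fix a
nonzero smooth real function $\psi$ with compact support in $(0,1)^k$. For a
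subcube $z+[0,t]^k$, put $b(y)=t\psi((y-z)/t)$.

We claim that $b$ agrees on $X$ with a function of Barron norm at most $C_k$,
uniformly in $t$ and $z$. This scaling is known from \cite{OWSS}. To verify it,
use Fourier inversion in polar coordinates:
\[
\psi(y)=\int_{S^{k-1}}G_\omega(\omega\cdot y)\,d\omega,\qquad
G_\omega(s)=c\int_\R|\rho|^{k-1}\hat\psi(\rho\omega)e^{i\rho s}\,d\rho.
\]
The real functions $G_\omega$ and $G_\omega'$ are uniformly bounded. Two
integrations by parts give $|G_\omega''(s)|\lesssim_k(1+s^2)^{-1}$. So
$F(s)=tG_\omega((s-\omega\cdot z)/t)$ satisfies
$|F|+|F'|+\int|F''|\lesssim_k1$. For $|s|\le a=\sqrt k$,
\[
F(s)=F(-a)+F'(-a)\sigma(s+a)+\int_{-a}^aF''(\xi)\sigma(s-\xi)\,d\xi.
\]
Substitute $s=\omega\cdot y$, represent constants by the coordinate $x_1=1$, and
integrate over $\omega$. This proves the claim.

If the sample misses a subcube of volume $p=t^k$, the targets $\pm b/C_k$
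produce the same data. Their squared distance is a constant multiple of
$p^{1+2/k}$. So the risk is $\gtrsim_kp^{1+2/k}$ for at least one of them.

For the first assertion, fix a subcube with $p=\log(1/(2\delta))/(2n)\le1/2$. It
is missed with probability at least $e^{-2np}=2\delta$. One of the two targets
therefore has the stated risk with probability at least $\delta$.

For the second assertion, divide the cube into
$M=\lceil(4n/\log n)^{1/k}\rceil^k$ equal subcubes. The number of empty ones has
mean at least $Me^{-2n/M}\ge M/\sqrt n\to\infty$. Its variance is at most its
mean, because the events that two subcubes are empty are negatively correlated.
By Chebyshev's inequality, some subcube is empty with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(ii) and (iii)]
We construct a finite regular distribution on which a random sign function has
small norm.

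\emph{The distribution.} Take powers of two $1\le M_0\le\dots\le M_L$ with
$2n\le M_L<4n$. Write $M_j=2^{m_0+\dots+m_j}$ and $m=\log_2M_L$. Let
$y=(y_0,\dots,y_L)$ be uniform, with $y_j\in\{\pm1\}^{m_j}$. The point $x(y)$
has the coordinates
\[
1,\qquad\tfrac12\big(1+M_0^{-1/k}\chi(y_0)\big),\qquad
\tfrac12\big(1+M_j^{-1/k}y_{j,i}\big)\quad(1\le j\le L,\ i\le m_j),
\]
where $\chi$ runs over the $M_0$ Walsh characters, that is, the products of
subsets of coordinates. Any further coordinates are zero. This is possible when
$d\ge M_0+m+1$. Let $\cD$ be the law of $x(y)$.

Given $t\le1$, let $j$ be the largest index with $M_j^{-1/k}>t$. The ball of
radius $t$ about $x(y)$ contains all points with the same $y_0,\dots,y_j$. Its
mass is at least $1/M_j>t^k$. If there is no such $j$, its mass is one. So $\cD$
is $(k,1)$-regular.

\emph{The norm of a random function.} Let $F(y)$ be independent uniform signs,
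and call $F$ a function of level $L$. Expand each function $u$ of level $j$ as
\[
u(y_0,\dots,y_j)=2^{-m_j/2}\sum_\chi\chi(y_j)\,u_\chi(y_0,\dots,y_{j-1}),
\]
and call the $u_\chi$ functions of level $j-1$. Those of level $-1$ are numbers.
The $M_L$ values at each level are an orthogonal transform of the values of $F$.
By Hoeffding's inequality, with probability at least $3/4$ all values at all
levels are bounded by $\Theta=C_L\sqrt{\log n}$. Call such an $F$ good.

We claim that for good $F$, each function of level $j\ge0$ agrees on $X$ with an
element of $Q_j\operatorname{conv}\Psi_j$, where
\begin{equation}\label{eq:Q}
Q_0=3\Theta M_0^{1/2+1/k},\qquad
Q_j=Cm\Big(\frac{M_j}{M_{j-1}}\Big)^{1/2}\big(Q_{j-1}+\Theta mM_j^{1/k}\big).
\end{equation}
The functions $\chi(y_0)$ and $y_{j,i}$ are linear in $x$, with $\ell_1$ norms
$3M_0^{1/k}$ and $3M_j^{1/k}$. This gives $Q_0$. For the inductive step, use the
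triangle wave
\[
W(s)=-1+\sigma(s+1)+2\sum_{i=1}^m(-1)^i\sigma(s-2i+1).
\]
It satisfies $W(2i+s)=(-1)^is$ for $0\le i\le m$ and $|s|\le1$. If
$\chi(y_j)=\prod_{i\in I}y_{j,i}$, then
\[
\chi(y_j)\,u_\chi=\Theta\,W\Big(\sum_{i\in I}(1-y_{j,i})+u_\chi/\Theta\Big).
\]
This function lies in
$Cm(Q_{j-1}+\Theta mM_j^{1/k})\operatorname{conv}\Psi_j$. Summing the $2^{m_j}$
terms with the factor $2^{-m_j/2}$ proves \eqref{eq:Q}.

\emph{The risk.} Let the labels be $F/Q_L$. At least $M_L/2$ points are
unobserved. Given the data and the estimator's randomness, their signs are
independent and uniform. With probability at least $1/2$, the estimator errs by
at least $1/Q_L$ on at least half of them. Its risk is then at least
$1/(8Q_L^2)$. Since $F$ is good with probability at least $3/4$, there is a fixed
good $F$ for which this happens with probability at least $1/4$.

\emph{Part (ii).} If $d<2m+2$, the claim follows from (i) with $\delta=1/4$.
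Otherwise take $L=1$, and let $M_0$ be the largest power of two not exceeding
$\min\{d/2,n^{2/(k+2)}\}$. Then $Q_0\le3\Theta n^{1/k}$, so
$Q_1^2\lesssim n^{1+2/k}\log^5n/M_0$. The target lies in
$\operatorname{conv}\Psi_1$ and so has Barron norm at most one.

\emph{Part (iii).} For $j=L,\dots,1$, let $M_{j-1}$ be the largest power of two
not exceeding $M_j^{2/(k+\eta_{j-1})}$. The formula for $\eta_l$ gives
$k+\eta_l\ge2$, so $M_{j-1}\le M_j$. Also $M_0+m+1\le8n\le d$. Induction in
\eqref{eq:Q}, using
\[
\frac1k-\frac1{k+\eta_{j-1}}=\frac{\eta_j}{2k},
\]
gives $Q_j\le(\log n)^{C(k,L)}M_j^{1/2+\eta_j/(2k)}$. The case $j=L$ is the
required bound.
\end{proof}

\subsection{Applications to DenseNet}

In the DenseNet of \cite{LLM}, block $l$ has $lm$ nonlinear edges and appends
its output to the previous state. Thus $N=mL(L+1)/2$. The construction in
Theorem~\ref{thm:app} applies, with each block writing into a newly appended
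coordinate. Theorem~\ref{thm:prior} gives the following.

\begin{cor}
Let $\cD$ be $(k,\kappa)$-regular, $N\ge6$ and $\beta\ge n^2$. With probability
at least $1-\delta$, every DenseNet with $J(\hat\theta)\le9\inf J$ satisfies
\[
R_\cD(\hat\theta)\lesssim\kappa^2\|f^*\|_\cB^2
\bigg(\frac1{(L^2m)^{1+2/k}}
+\frac{\Lambda^8\min\{d,\ n^{2/(k+2)}\log2d\}}{n^{1+2/k}}\bigg).
\]
\end{cor}

The corresponding rates in \cite{LLM} are $1/(L^2m)$ and $n^{-1/2}$.

\section{Conclusion}\label{sec:con}

For Barron targets with exact labels, path-norm regularization benefits from the
geometry of the data as well as from the Monte Carlo rate, and the two gains
multiply. This improves both terms of the estimate in \cite{LLM}. On data of
intrinsic dimension $k$ it passes the rate $1/n$ given by optimistic bounds, and
it determines the minimax rate up to logarithms in every ambient dimension $d>k$.

Some condition on $\cD$ is needed to pass $1/n$, since an isolated atom of mass
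$1/n$ is missed with constant probability. We do not claim that the exponent of
$N$ is optimal. On the full cube in fixed dimension, the exponent in
\cite{Siegel} is better. We also leave open whether a deep network with base $3$
attains the rate \eqref{eq:main1} for Barron targets, since
Theorem~\ref{thm:low}(iii) uses deep targets. As in \cite{LLM}, the cost of
minimizing the objective is not addressed.

\begin{thebibliography}{99}
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{J. ACM} 44, 1997.
\bibitem{Bansal} N. Bansal. On a generalization of iterated and randomized
rounding. \emph{STOC}, 2019.
\bibitem{BK} A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and
metric entropy of deep nets using total path variation. arXiv:1902.00800.
\bibitem{CLW} H. Chen, J. Long and L. Wu. A duality framework for analyzing
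random feature and two-layer neural networks. arXiv:2305.05642.
\bibitem{EMWang} W. E, C. Ma and Q. Wang. A priori estimates of the population
risk for residual networks. arXiv:1903.02154.
\bibitem{EMWu} W. E, C. Ma and L. Wu. A priori estimates of the population risk
for two-layer neural networks. arXiv:1810.06397.
\bibitem{Gonon} A. Gonon, N. Brisebarre, E. Riccietti and R. Gribonval. A
path-norm toolkit for modern networks: consequences, promises and challenges.
arXiv:2310.01225.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the
Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of
subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{LPSZ} R. Leluc, F. Portier, J. Segers and A. Zhuman. Speeding up Monte
Carlo integration: control neighbors for optimal convergence. arXiv, 2023.
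\bibitem{LLM} Y. Li, T. Luo and C. Ma. Nonlinear weighted directed acyclic graph
and a priori estimates for neural networks. arXiv:2103.16355.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by
walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{MY} S. Ma and Y. Yang. Minimax rates for learning spectral Barron
functions by deep ReLU neural networks. arXiv:2609.39020.
\bibitem{Mat} J. Matou\v sek. Tight upper bounds for the discrepancy of
half-spaces. \emph{Discrete Comput. Geom.} 13, 1995.
\bibitem{NN} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a
unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{OWSS} G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space
view of bounded norm infinite width ReLU nets: the multivariate case.
\emph{ICLR}, 2020.
\bibitem{PN} R. Parhi and R. D. Nowak. Near-minimax optimal estimation with
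shallow ReLU neural networks. arXiv:2109.08844.
\bibitem{Siegel} J. W. Siegel. Optimal approximation of zonoids and uniform
approximation by shallow neural networks. arXiv, 2023.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for
learning with a smooth loss. arXiv:1009.3896. Conference version: Smoothness,
low noise and fast rates, \emph{NIPS}, 2010.
\bibitem{Voigt} F. Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic
Barron space. arXiv, 2022.
\end{thebibliography}

\end{document}
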